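\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries Sample-Optimal Certification of Prediction Limits\\ for Soft State Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction-error certificate is a lower confidence bound on the smallest root-mean-square error $\D_\kappa$ with which a matrix of spectral norm at most $\kappa$ can forecast $C$ soft state coordinates. The class-wise certificates of Kumar and Kargaran are distribution-free, but they can converge to zero when $\D_\kappa$ is positive. We construct a certificate that is valid simultaneously for all $\kappa$ and has a tightness guarantee under every evaluation law. For each fixed $\gamma>0$ and confidence level, $M$ independent transition pairs give a certificate of at least
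$(1-\gamma)\D_{(1+\gamma)\kappa}-O\bigl((1+\kappa)\sqrt{C/(M\log C)}\bigr)$.
For $\kappa\geq1$, excluding a small tolerance $\varepsilon$, with fixed relative margins in error and norm, therefore takes order $\kappa^2C/(\varepsilon^2\log C)$ pairs. A matching lower bound holds even for known deterministic dynamics. Every certificate that lies below the empirical minimum needs order $\kappa^2C/\varepsilon^2$ pairs. Without a norm margin, the optimal sample size at each fixed small additive accuracy has order $\kappa^2C/\log C$. The proof splits the norm-constrained regression problem into well-conditioned problems at separate spectral scales and estimates these by matrix polynomials.
\end{abstract}

\section{Introduction}
A soft state abstraction replaces the state of a dynamical system by a vector of class weights. When a linear forecast of these weights performs poorly, the fault may lie with the fitted matrix, or every admissible matrix may perform poorly. Kumar and Kargaran \cite{KK} showed how independent transitions can establish the second explanation. Their certificates bound from below the best population error of all matrices with a given spectral-norm limit, and one confidence event covers every limit.

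Validity does not say whether a certificate will detect an obstruction that is present. The class-wise bounds of \cite{KK} can miss one however many transitions are observed. Bounds obtained from the empirical minimum eventually detect it, but only after the sample has become too large for any admissible matrix to fit.

We ask how many transition pairs an arbitrary certificate needs. We determine the order of this number in the class count, the norm limit, and the error tolerance. It is smaller, by a factor $\log C$, than the number needed by any certificate that lies below the empirical minimum. Thus a forecasting target can be excluded while some admissible matrix still meets it on the evaluation data.

\subsection{From a missed obstruction to a sample-size barrier}\label{sec:example}
Let $v(t)=\frac12(1+t,1-t)^\top$. Consider five states $a^\pm,b^\pm,o$ with coordinates $v(\pm\frac12),v(\pm1),v(0)$ and dynamics
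\[
a^\pm\longmapsto b^\pm\longmapsto o\longmapsto o .
\]
At $a^\pm$ a predictor should double the difference between the coordinates, and at $b^\pm$ it should erase that difference. Give $a^\pm,b^\pm$ equal probability and label them by their sign. At norm limit $2$ the minimum mean squared error is $\min_\beta\frac14[(1-\beta/2)^2+\beta^2]=\frac15$. The within-class variances of successors and inputs are $\sigma_{\rm res}^2=\frac18$ and $\tau_\Phi^2=\frac1{32}$. Hence the population bound $(\sigma_{\rm res}-2\tau_\Phi)_+$ of \cite[Proposition 2.1]{KK} is zero.

The same example indicates why certification is expensive. If $a^\pm$ has coordinates $v(\pm1/\kappa)$, then $b^\pm$ obstructs prediction even when it is $\kappa^2$ times rarer than $a^\pm$. With $C/2$ copies of the system, a certificate must infer how many copies contain such rare states, most of which it has not observed. Section~\ref{sec:lower} turns this into a lower bound. Our main theorem shows that no representation is harder by more than a constant factor.

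\subsection{Representation and certification task}
Fix a measurable map $\Phi$ from the state space to the probability simplex $\Delta_C$, with $C\geq2$, and a joint law of a state $x$ and its successor $x^+$. Put $\phi=\Phi(x)$ and $z=\Phi(x^+)$. Following \cite{KK}, define
\begin{equation}\label{eq:target}
\D_\kappa:=\min_{\|B\|_2\leq\kappa}\bigl(\E\|z-B^\top\phi\|^2\bigr)^{1/2},\qquad B\in\mathbb R^{C\times C}.
\end{equation}
The function $\kappa\mapsto\D_\kappa$ is convex and nonincreasing, with values in $[0,1]$. We write $\D_\infty$ for the unconstrained minimum.

The data are $M$ independent copies $(\phi^i,z^i)$ of $(\phi,z)$, drawn after $\Phi$ has been chosen. Replacing the expectation in \eqref{eq:target} by a sample average defines the empirical minimum $\wh\D_\kappa$. We make no further assumption on the law.

\subsection{The certificate in brief}
The quantity $\D_\kappa^2$ is the value of a convex program whose data are the second moments of $(\phi,z)$. We approximate it by a ridge-regression risk plus a sum of \emph{window errors}. Each window error measures the cost of the norm constraint over a bounded range of logarithmic eigenvalues of the input second-moment matrix. At large scales, a pilot sample estimates these terms directly. At small scales, we replace each term by the trace of a matrix polynomial of degree at most $\frac1{20}\log C$ and estimate that trace without bias. Polynomials of this degree resolve scales that are smaller, by a factor of order $\log^2C$, than those controlled by the pilot sample.

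\subsection{Contributions and scope}
\textbf{A certificate that is tight under every law.}
Theorem~\ref{thm:main} has the sampling assumptions and the simultaneous validity of \cite[Propositions 2.2 and 2.3]{KK}. It adds a finite-sample lower bound on the certificate in terms of the true optimum. It does not use reference labels.

\textbf{The optimal sample size.}
Theorem~\ref{thm:lower} gives a matching lower bound for all procedures, and a larger lower bound for procedures dominated by the empirical minimum. Corollary~\ref{cor:complexity} states the resulting sample complexities.

\textbf{Localization of a spectral-norm constraint.}
The main structural step is Proposition~\ref{prop:local}. Solutions of separate window problems can be joined into one matrix, with a loss in norm and error that does not depend on the dimension or on the number of scales.

The results concern orders of magnitude. The constants in our construction are very large, and we do not propose it as a numerical method.

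\subsection{Related work and positioning}
\paragraph{Certificates for representations.}
The problem and the requirement of simultaneous validity come from \cite{KK}, which is the closest earlier work. The same authors later gave a convergent hierarchy of block scores for scalar targets and Lipschitz decoders \cite{KK2}. That is a different predictor class, and their convergence theorem is for a fixed law.

\paragraph{Lower confidence bounds on minimum risk.}
Sample-average optima are a classical source of lower bounds \cite{MMW}, and Wu and Yang \cite{WY26} give dimension-free Bernstein corrections for them. M\"uller, Luo, and Barber \cite{MLB} ask when a valid bound can exceed the empirical minimum. They show that it can for piecewise constant regression. They also show that, for unconstrained linear regression with Gaussian covariates, valid bounds are essentially trivial when the dimension is much larger than the sample size. We determine the possible gain for the class in \eqref{eq:target}.

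\paragraph{Estimating learnability and matrix functionals.}
Kong and Valiant estimate covariance spectra \cite{KV17} and unexplained variance \cite{KV18} from fewer observations than dimensions. We borrow their strategy of combining polynomial approximation with unbiased products of distinct observations. Their regression guarantee for unknown covariance assumes linearly transformed independent coordinates and a linear response with independent noise. Expansions around a pilot Gram matrix appear in the theory of higher-order influence functions \cite{LMNR}, and Chebyshev approximation of an inverse covariance is used in \cite{CLM}. Our target is the value of a constrained matrix program under an arbitrary law, and it must be approximated with relative error.

\paragraph{Logarithmic savings in discrete problems.}
Savings of a logarithmic factor over plug-in estimation are known for entropy, support size, and other additive properties \cite{VV,WY19,HO}. Our lower bound adapts the Poisson moment-matching argument for support size in \cite{WY19}. The averaging over shifted windows in Section~\ref{sec:local} is in the spirit of Baker's shifting technique \cite{Baker}.

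\subsection{Notation and basic conventions}
For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms, and $\langle X,Y\rangle=\tr X^\top Y$. For $W\succeq0$, put $\|X\|_W^2=\tr X^\top WX$. A contraction is a matrix of spectral norm at most one. Functions of symmetric matrices act on eigenvalues. Logarithms are natural, and $\mathrm e^j$ is a canonical basis vector. In the proofs, constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

\subsection{Organization}
Section~\ref{sec:results} states the results. Section~\ref{sec:local} localizes the population problem, and Section~\ref{sec:smooth} approximates the local terms. Section~\ref{sec:estimation} constructs the certificate. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} discusses limitations. Three technical lemmas are proved in the appendices.

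\section{Certifying Prediction Limits at the Optimal Sample Size}\label{sec:results}
\subsection{A simultaneous certificate with a tightness guarantee}
\begin{theorem}[Valid and tight prediction-error certificate]\label{thm:main}
For every $0<\gamma\leq\frac14$ there is a constant $K_\gamma$ with the following property. For all $C\geq2$, $M\geq1$, and $0<\delta<1$, there are statistics $(L_\kappa)_{\kappa\geq0}$ of the $M$ evaluation pairs such that, under every law, with probability at least $1-\delta$ and simultaneously for all $\kappa\geq0$,
\begin{equation}\label{eq:main}
\boxed{\quad
\D_\kappa\ \geq\ L_\kappa\ \geq\ (1-\gamma)\D_{(1+\gamma)\kappa}
-K_\gamma(1+\kappa)\sqrt{\frac{C\log(2/\delta)}{M\log C}}.\quad}
\end{equation}
On the same event, for an absolute constant $K$,
\begin{equation}\label{eq:consistent}
L_\kappa\geq\D_\kappa-K(1+\kappa)\sqrt{C\log(2/\delta)/M}.
\end{equation}
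\end{theorem}
The proof is completed in Section~\ref{sec:simultaneous}. The first inequality in \eqref{eq:main} is validity at the stated norm limit. The margin $\gamma$ enters only the guarantee on how large the certificate is. By \eqref{eq:consistent}, no population gap remains as $M$ grows.

\subsection{A matching lower bound}
\begin{theorem}[Necessary sample sizes]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $C\geq2$ and $\kappa\geq1$ there are a finite state space, a deterministic state map, and a representation $\Phi$ such that the following hold for all $0<\varepsilon\leq\frac1{100}$.
\begin{enumerate}
\item[(a)] Suppose that a possibly randomized test observes $M$ independent state transitions. Suppose it rejects with probability at most $\frac14$ under every state law with $\D_\kappa\leq\varepsilon$, and with probability at least $\frac34$ under every state law with $\D_\infty\geq2\varepsilon$. Then
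\[
M\geq c\,\frac{\kappa^2C}{\varepsilon^2\log C}.
\]
\item[(b)] There is a state law with $\D_\infty\geq2\varepsilon$ under which $\Pr(\wh\D_\kappa\leq\varepsilon)\geq0.9$ whenever $M\leq c\kappa^2C/\varepsilon^2$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:lower}. The test may know the dynamics, the representation, and any reference labels. Only the state distribution is unknown.

\begin{corollary}[Sample complexity of certification]\label{cor:complexity}
Fix $0<\delta\leq\frac14$, and let $C\geq2$ and $\kappa\geq1$. Call a statistic $L$ valid if $\Pr(L\leq\D_\kappa)\geq1-\delta$ for every representation and law.
\begin{enumerate}
\item[(a)] Let $0<\gamma\leq1$ and $0<\varepsilon\leq\frac1{100}$. The least $M$ for which some valid $L$ satisfies $\Pr(L>\varepsilon)\geq1-\delta$ whenever $\D_{(1+\gamma)\kappa}\geq(1+\gamma)\varepsilon$ is
\[
\Theta_{\gamma,\delta}\Bigl(\frac{\kappa^2C}{\varepsilon^2\log C}\Bigr).
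\]
\item[(b)] Let $0<\varepsilon\leq\frac1{200}$. The least $M$ for which some $L$ satisfies $\Pr(\D_\kappa-\varepsilon\leq L\leq\D_\kappa)\geq1-\delta$ for every representation and law is $\Theta_{\varepsilon,\delta}(\kappa^2C/\log C)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:main} with $\gamma/4$ and use $(1-\gamma/4)(1+\gamma)\geq1+\gamma/2$. Theorem~\ref{thm:lower}(a), applied to the test $\{L>\varepsilon\}$, gives the converse.

For (b), convexity gives $\D_\kappa\leq(\D_{(1+\gamma)\kappa}+\gamma\D_0)/(1+\gamma)\leq\D_{(1+\gamma)\kappa}+\gamma$. The first term on the right of \eqref{eq:main} is therefore at least $\D_\kappa-2\gamma$, and we take $\gamma=\varepsilon/4$. For the converse, apply Theorem~\ref{thm:lower}(a) at tolerance $\frac1{100}$ to the test $\{L>\frac1{100}\}$.
\end{proof}

\subsection{Comparison with class-wise and empirical-minimum certificates}
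The label-based, class-centered, and empirical-risk certificates of \cite{KK} are at most $\wh\D_\kappa$ on every sample; see \cite[Section 2.5]{KK}. The same is true of any bound obtained by subtracting a confidence correction from the empirical minimum or by shrinking it, as in \cite{WY26} and \cite[Theorem 2]{MLB}. By Theorem~\ref{thm:lower}(b), all of them need at least $c\kappa^2C/\varepsilon^2$ pairs for the task in Corollary~\ref{cor:complexity}(a). Sharper concentration inequalities cannot change this.

For a simple illustration, let $\phi$ and $z$ be independent uniform vertices of $\Delta_C$. Then $\D_\kappa^2=1-1/C$ for $\kappa\geq1$. A partial permutation matrix fits every pair whose input and output each occur only once, so $\E\wh\D_1^2\leq2M/C$. When $C/\log C\ll M\ll C$, the empirical minimum tends to zero in probability, whereas \eqref{eq:main} gives $L_1\geq1-\gamma-o(1)$.

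\section{Localizing the Spectral-Norm Constraint}\label{sec:local}
This section and the next concern population quantities. Fix $\kappa>0$ and absorb it into the input by setting $w=(\kappa\phi,z)\in\mathbb R^{2C}$. Define
\[
S:=\E ww^\top=\begin{pmatrix}\Sigma&\Gamma\\ \Gamma^\top&A\end{pmatrix},\qquad
Z_B:=\begin{pmatrix}-B\\ I\end{pmatrix},\qquad
R(B):=\tr Z_B^\top SZ_B,
\]
and let $F_\rho:=\min_{\|B\|_2\leq\rho}R(B)=\D_{\rho\kappa}^2$. Fix also an integer $q\geq20$, to be chosen from $\gamma$, and put
\begin{equation}\label{eq:parameters}
\eta:=1/q,\qquad n:=q^4+2,\qquad \Lambda:=q^n .
\end{equation}

\subsection{Ridge regression and window errors}
For $u>0$, write $S_u=S+uI$ and $\Sigma_u=\Sigma+uI$, and define
\[
B_u:=\Sigma_u^{-1}\Gamma,\qquad
E_u:=A+uI-\Gamma^\top\Sigma_u^{-1}\Gamma,\qquad
V(u):=\tr E_u-uC .
\]
Completing the square and then taking traces gives
\begin{align}
Z_B^\top S_uZ_B&=E_u+(B-B_u)^\top\Sigma_u(B-B_u),\label{eq:square}\\
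R(B)+u\|B\|_F^2&=V(u)+\|B-B_u\|_{\Sigma_u}^2.\label{eq:ridge}
\end{align}
Thus $V(u)$ is the optimal ridge risk, and $F_\infty\leq V(u)\leq1$.

Let $B^*$ attain $F_2$, and put $E^*=Z_{B^*}^\top SZ_{B^*}$. Taking $B=B_u$ and $B=B^*$ in \eqref{eq:square} gives
\begin{equation}\label{eq:sandwich}
u(I+B_u^\top B_u)\preceq E_u\preceq E^*+5uI .
\end{equation}
The decreasingly ordered eigenvalues $e_j(u)$ of $E_u$ and $e_j^*$ of $E^*$ therefore satisfy
\begin{equation}\label{eq:large}
e_j(u)>10u\ \Longrightarrow\ e_j(u)\leq2e_j^*,\qquad\qquad \sum_je_j^*=F_2 .
\end{equation}

For $0<u<v\leq\infty$, with $\Sigma_\infty^{-1}=0$, define the \emph{window error}
\begin{equation}\label{eq:window}
G_\rho(u,v):=\min_{\|B\|_2\leq\rho}\|\Sigma_uB-\Gamma\|^2_{\Sigma_u^{-1}-\Sigma_v^{-1}} .
\end{equation}
In particular, $G_\rho(u,\infty)=\min_{\|B\|_2\leq\rho}\|B-B_u\|_{\Sigma_u}^2$.

\begin{lemma}[Elementary window inequalities]\label{lem:window}
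For $0<u<v<v'\leq\infty$,
\begin{align}
G_\rho(u,v)+G_\rho(v,v')&\leq G_\rho(u,v'),\label{eq:super}\\
G_\rho(u,v)&\leq V(v)-V(u),\label{eq:increment}\\
V(u)+G_\rho(u,\infty)&\leq F_\rho+\rho^2uC.\label{eq:total}
\end{align}
\end{lemma}
\begin{proof}
Let $B$ attain $G_\rho(u,v')$. The matrix $B'=\Sigma_v^{-1}\Sigma_uB$ has norm at most $\rho$ and satisfies $\Sigma_vB'=\Sigma_uB$. Use $B$ in the first window and $B'$ in the second. The weights add, which proves \eqref{eq:super}. The choice $B=0$ proves \eqref{eq:increment}. For \eqref{eq:total}, evaluate \eqref{eq:ridge} at a matrix attaining $F_\rho$ and use $\|B\|_F^2\leq\rho^2C$.
\end{proof}

\subsection{Joining the window solutions}
Inequality \eqref{eq:super} says that splitting into windows cannot overstate the cost of the constraint. It could understate that cost, because the windows choose their matrices independently. The next result bounds this loss.

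\begin{proposition}[Localization]\label{prop:local}
Let $\theta,\rho>0$ and $u_i=\theta q^i$ for $i\in\mathbb Z$. Then
\[
F_{\rho(1+2\eta)}\leq F_\infty+\frac{1+O(\eta)}{n}\sum_{i\in\mathbb Z}G_\rho(u_i,u_{i+n}).
\]
\end{proposition}
\begin{proof}
Write $G_i=G_\rho(u_i,u_{i+n})$ and $G=\sum_iG_i$, which is finite by \eqref{eq:increment}. Put $m=n-2$, $a=(q-1)/(q+1)$, and $\rho'=\rho(1+2\eta)$. The columns of $\Gamma$ lie in $\ran\Sigma$, and projecting the columns of $B$ onto this space increases neither its norm nor any of the objectives. We may therefore restrict the input space and assume $\Sigma\succ0$. With $B_0=\Sigma^{-1}\Gamma$, we have $R(B)=F_\infty+\|B-B_0\|_\Sigma^2$.

\emph{Step 1: average overlapping solutions.}
Let $B^{(i)}$ attain $G_i$, and set $D_i=(I+u_i\Sigma^{-1})B^{(i)}-B_0$. Then $G_i=\|D_i\|^2_{\omega_i(\Sigma)}$, where
\[
\omega_i(s)=s\Bigl(\frac{s}{s+u_i}-\frac{s}{s+u_{i+n}}\Bigr)
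=(u_{i+n}-u_i)\,\frac{s}{s+u_i}\cdot\frac{s}{s+u_{i+n}} .
\]
The first form shows that $\omega_i(s)\geq as$ on $[u_{i+1},u_{i+n-1}]$. The second shows that $\omega_i$ is increasing.

Let $P_k$ and $P_{\geq k}$ be the spectral projections of $\Sigma$ for $[u_k,u_{k+1})$ and $[u_k,\infty)$. Define
\[
\bar D_k:=\frac1m\sum_{i=k-m}^{k-1}D_i,\qquad
B:=B_0+\sum_kP_k\bar D_k,\qquad
\bar B_k:=P_{\geq k}(B_0+\bar D_k).
\]
For $k-m\leq i\leq k-1$, the interval $[u_k,u_{k+1})$ lies in $[u_{i+1},u_{i+n-1}]$. Jensen's inequality gives
\begin{equation}\label{eq:avg}
\|B-B_0\|_\Sigma^2\leq\frac1m\sum_k\sum_{i=k-m}^{k-1}\|P_kD_i\|_\Sigma^2\leq\frac{G}{am}.
\end{equation}
The matrix $\bar B_k$ is an average of matrices $P_{\geq k}(I+u_i\Sigma^{-1})B^{(i)}$ with $i<k$, and $P_kB=P_k\bar B_k$. Hence
\begin{equation}\label{eq:bandnorm}
\|P_kB\|_2\leq\|\bar B_k\|_2\leq\rho(1+\eta).
\end{equation}

\emph{Step 2: count the violations of the norm limit.}
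We have
\[
P_{\geq k}B-\bar B_k=\sum_{j>k}P_{\geq j}(\bar D_j-\bar D_{j-1})
=\frac1m\sum_{j>k}P_{\geq j}(D_{j-1}-D_{j-m-1}).
\]
For both $i=j-1$ and $i=j-m-1$, the point $u_j$ is an endpoint of $[u_{i+1},u_{i+n-1}]$. Thus $\omega_i\geq au_j$ on $[u_j,\infty)$, and $\|P_{\geq j}D_i\|_F^2\leq G_i/(au_j)$. It follows that
\[
\sqrt{u_{k+1}}\,\|P_{\geq k}B-\bar B_k\|_F
\leq\frac1{m\sqrt a}\sum_{j>k}q^{-(j-k-1)/2}\bigl(\sqrt{G_{j-1}}+\sqrt{G_{j-m-1}}\bigr).
\]
The geometric weights sum to at most $2$. By Young's convolution inequality, the squares of the left sides sum to at most $16G/(am^2)$.

Let $r_k$ count the singular values of $P_{\geq k}B$ that are at least $\rho'$. By \eqref{eq:bandnorm} and Weyl's inequality, $P_{\geq k}B-\bar B_k$ has at least $r_k$ singular values of size at least $\rho\eta$. Therefore
\begin{equation}\label{eq:count}
\rho^2\sum_ku_{k+1}r_k\leq\frac{16q^2G}{am^2}.
\end{equation}

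\emph{Step 3: remove the violations, starting from the largest scale.}
Consider the quadratic form $\Omega(y)=\rho'^2\|y\|^2-\|B^\top y\|^2$. We construct subspaces $\mathcal Y_k\subseteq\ran P_k$, of codimension at most $r_k$ in $\ran P_k$, such that $\Omega$ is positive definite on $\bigoplus_k\mathcal Y_k$. Only finitely many $P_k$ are nonzero, so we can use downward induction.

Suppose that $\Omega$ is positive definite on $\mathcal Y_{>k}=\bigoplus_{j>k}\mathcal Y_j$. On $\ran P_{\geq k}$ it has exactly $r_k$ nonpositive eigenvalues. It therefore has at most $r_k$ on the subspace $\mathcal Y_{>k}\oplus\ran P_k$. By Sylvester's law of inertia, the same holds for the Schur complement of the block $\mathcal Y_{>k}$, which is a form on $\ran P_k$. Let $\mathcal Y_k$ be the span of its eigenvectors with positive eigenvalues. Then $\Omega$ is positive definite on $\mathcal Y_{>k}\oplus\mathcal Y_k$, as required.

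Let $\Pi_k$ project onto the orthogonal complement of $\mathcal Y_k$ in $\ran P_k$, and put $B'=B-\sum_k\Pi_kB$. Positivity of $\Omega$ on $\bigoplus_k\mathcal Y_k$ gives $\|B'\|_2\leq\rho'$. By \eqref{eq:bandnorm} and \eqref{eq:count},
\[
\|B'-B\|_\Sigma^2\leq\sum_ku_{k+1}r_k\rho^2(1+\eta)^2\leq\frac{16(q+1)^2G}{am^2}.
\]
Combining this with \eqref{eq:avg} and using $m=q^4$, we obtain
\[
F_{\rho'}-F_\infty\leq\|B'-B_0\|_\Sigma^2
\leq\frac{G}{am}\Bigl(1+\frac{4(q+1)}{\sqrt m}\Bigr)^2=\frac{(1+O(\eta))G}{n}.\qedhere
\]
\end{proof}

\subsection{A finite decomposition of the minimum risk}
Fix $0<\lambda\leq\theta$. Later, $\theta$ will be the resolution of the pilot sample and $\lambda$ the smallest scale that we estimate. Define
\[
J_\rho(u):=V(\Lambda u)-V(u)-G_\rho(u,\Lambda u),
\]
which is nondecreasing in $\rho$. For $r=0,\ldots,n-1$, let $u_r=\theta q^r$ as before, and put
\begin{equation}\label{eq:Psi}
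\mathcal U_r:=\{u_r\Lambda^{-j}:j\geq1\}\cap[\lambda,\infty),\qquad
\Psi_\rho^r:=V(u_r)+G_\rho(u_r,\infty)-\sum_{u\in\mathcal U_r}J_\rho(u).
\end{equation}
The smallest element $\underline u_r$ of $\mathcal U_r\cup\{u_r\}$ lies in $[\lambda,\Lambda\lambda)$. Telescoping expresses $\Psi^r_\rho$ as a sum of nonnegative terms:
\begin{equation}\label{eq:Psi2}
\Psi_\rho^r=V(\underline u_r)+\sum_{u\in\mathcal U_r}G_\rho(u,\Lambda u)+G_\rho(u_r,\infty).
\end{equation}

\begin{corollary}[Two-sided population bound]\label{cor:population}
For every $r$ and every $\rho>0$,
\[
\Psi_1^r\leq F_1+\Lambda\lambda C,\qquad\qquad
\frac1n\sum_{r=0}^{n-1}\Psi_\rho^r\geq(1-O(\eta))F_{\rho(1+2\eta)} .
\]
\end{corollary}
\begin{proof}
The first inequality follows from \eqref{eq:Psi2}, \eqref{eq:super}, and \eqref{eq:total}. For the second, apply \eqref{eq:increment} to the windows below $\underline u_r$ and \eqref{eq:super} to those above $u_r$. Since $V\geq F_\infty$, this gives
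$\Psi_\rho^r\geq F_\infty+\sum_{i\equiv r\ (\mathrm{mod}\ n)}G_\rho(u_i,u_{i+n})$.
Average over $r$ and use Proposition~\ref{prop:local}.
\end{proof}

\section{Smooth and Polynomial Approximation of the Window Terms}\label{sec:smooth}
Each $J_\rho(u)$ is still the value of an optimization problem. Its condition number is at most $\Lambda$, so a fixed number of gradient steps approximates it. We use this to replace $J_\rho(u)$ by an explicit formula in resolvents.

\subsection{Smooth matrix expressions}
\begin{definition}[Expressions and polynomial size]
A \emph{smooth expression} is a formula built from the identity and three square matrix variables $Y_1,Y_2,Y_3$ by finitely many real linear combinations, products, transposes, and maps $X\mapsto f((X+X^\top)/2)$ with $f\in C^\infty(\mathbb R)$. The formula does not depend on the dimension. For $k\geq1$, a noncommutative polynomial has \emph{size at most $k$} if its degree is at most $k$ and the absolute values of its coefficients sum to at most $e^k$.
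\end{definition}
Substituting polynomials of size at most $l$ into one of size at most $k$ gives a polynomial of size at most $2kl$.

\begin{lemma}[Dimension-free polynomial approximation]\label{lem:poly}
\leavevmode
\begin{enumerate}
\item[(a)] Let $h$ be a smooth expression and $\beta>0$. There is a constant $K=K(h,\beta)$ such that the following hold, in every dimension, on triples with $\max_i\|Y_i\|_2\leq2$. First, $\|h(Y)-h(Y')\|_2\leq K\max_i\|Y_i-Y_i'\|_2$. Second, for each $0<\zeta\leq1$, one polynomial $p$ in the $Y_i$ and $Y_i^\top$, of size at most $K\zeta^{-\beta}$, satisfies $\|h(Y)-p(Y)\|_2\leq\zeta$ on all such triples.
\item[(b)] For $\chi\geq1$ and $0<\zeta\leq1$, there is a univariate polynomial $\varphi$ of size $O(\sqrt\chi\log(2/\zeta))$ with $|1-t\varphi(t)|\leq\zeta$ on $[1/\chi,1]$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:poly}. We evaluate expressions at
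\[
Y(u):=\bigl(u\Sigma_u^{-1},\ uE_u^{-1},\ -uB_uE_u^{-1}\bigr).
\]
The last two entries are blocks of $uS_u^{-1}$, so all three are contractions.

\subsection{Replacing the optimization by a fixed formula}
Put $H=(16\Lambda/\eta)^2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,H]$, vanishes on $[2H,\infty)$, and satisfies $|\psi'|\leq2/H$. Let $f(y)=\psi(1/y)/y$ for $y>0$ and $f(y)=0$ otherwise. This function is smooth. With $h_0(Y)=f(Y_2)-I$ and $g(t)=t(1-\psi(t))$, the ridge risk splits as
\begin{equation}\label{eq:Vsplit}
V(u)=u\tr h_0(Y(u))+u\tr g(E_u/u).
\end{equation}
Here and below, the arguments of smooth functions in an expression are understood to be symmetrized.

\begin{proposition}[Smooth replacement of the window terms]\label{prop:smooth}
There is a smooth expression $h_1$, depending only on $q$, such that for every $u>0$,
\[
J_1(u)-\eta G_1(u,\Lambda u)-\tau(u)\leq u\tr h_1(Y(u))\leq J_{1+\eta}(u)+\tau(u),
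\]
where $\tau(u)\geq0$ and $\sum_{u\in\mathcal U_r}\tau(u)\leq\eta F_2$ for every $r$.
\end{proposition}
\begin{proof}
Write $Y=Y(u)$, $T=\Sigma_u\Sigma_{\Lambda u}^{-1}=(I+(\Lambda-1)Y_1)^{-1}$, and $W=(\Lambda-1)uT$. Then $\Lambda^{-1}I\preceq T\preceq I$. The matrix $T$ is a smooth expression in $Y$, because $1/(1+(\Lambda-1)y)$ extends smoothly from $[0,1]$ to $\mathbb R$. The definitions give
\[
G_\rho(u,\Lambda u)=\min_{\|B\|_2\leq\rho}\|B-B_u\|_W^2,\qquad V(\Lambda u)-V(u)=\|B_u\|_W^2 .
\]
Thus $J_\rho(u)=j_\rho(B_u)$, where
\[
j_\rho(X):=\max_{\|B\|_2\leq\rho}\bigl(\|X\|_W^2-\|B-X\|_W^2\bigr)
=\max_{\|B\|_2\leq\rho}\bigl(2\langle WB,X\rangle-\|B\|_W^2\bigr).
\]

\emph{Step 1: truncate the ridge solution.}
Let $X=B_u\psi(E_u/u)=-Y_3f(Y_2)$. For $\rho\leq2$,
\begin{equation}\label{eq:trunc}
|j_\rho(X)-J_\rho(u)|\leq\tau(u):=4\Lambda u\|X-B_u\|_* .
\end{equation}
Expand $X-B_u$ in the eigenvectors of $E_u$. By \eqref{eq:sandwich} and \eqref{eq:large},
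\[
\|X-B_u\|_*\leq\sum_{j:\,e_j(u)>Hu}\sqrt{e_j(u)/u}\leq\sum_{j:\,2e_j^*>Hu}\sqrt{2e_j^*/u}.
\]
The scales in $\mathcal U_r$ have ratio $\Lambda\geq4$. Hence
\[
\sum_{u\in\mathcal U_r}\tau(u)\leq4\Lambda\sum_j\sqrt{2e_j^*}\sum_{u\in\mathcal U_r,\ u<2e_j^*/H}\sqrt u
\leq\frac{16\Lambda F_2}{\sqrt H}=\eta F_2 .
\]
Right multiplication by the contraction $\psi(E_u/u)$ preserves the norm ball and does not increase $\|\cdot\|_W$. Therefore
\begin{equation}\label{eq:d}
d:=\min_{\|B\|_2\leq1}\|B-X\|_W^2\leq G_1(u,\Lambda u).
\end{equation}

\emph{Step 2: run a smoothed projected gradient method.}
Fix an odd smooth function $\pi$ with $0\leq\pi'\leq1$, $\pi(t)=t$ on $[0,1]$, and $\pi\leq1+\eta$. For a matrix $B$, let $\pi[B]$ be obtained by applying $\pi$ to its singular values. This is a smooth expression in $B$. Indeed, $\pi[B]=B\tilde\pi(B^\top B)$, where $\tilde\pi(s)=\pi(\sqrt s)/\sqrt s$ for $s>0$ and $\tilde\pi(s)=1$ for $s\leq0$.

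The map $B\mapsto\pi[B]$ is $1$-Lipschitz in Frobenius norm. To see this, note that symmetric matrices $D,D'$ with eigenpairs $(s_i,v_i)$ and $(s_j',v_j')$ satisfy
\begin{equation}\label{eq:HS}
\|\pi(D)-\pi(D')\|_F^2=\sum_{i,j}(\pi(s_i)-\pi(s_j'))^2(v_i^\top v_j')^2 ,
\end{equation}
and apply this identity to matrices of the form $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$.

Define $X_0=X$ and $X_{l+1}=\pi[X_l+T(X-X_l)]$. The update has Frobenius Lipschitz constant at most $1-1/\Lambda$, so it has a fixed point $X_\infty$, and
\begin{equation}\label{eq:converge}
\|X_l-X_\infty\|_W\leq\sqrt\Lambda\,(1-1/\Lambda)^l\,\|X-X_\infty\|_W .
\end{equation}
Put $\Theta=T(X-X_\infty)$ and $X'=X_\infty+\Theta$. Then $X_\infty=\pi[X']$ and $\Theta=X'-\pi[X']$. For each singular value $s$ of $X'$, we have $s-\pi(s)\geq0$, with strict inequality only if $\pi(s)\geq1$. Consequently,
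\[
\langle\Theta,X_\infty\rangle\geq\|\Theta\|_*\geq\langle\Theta,B\rangle\qquad\text{whenever }\|B\|_2\leq1 .
\]
For such $B$ we obtain $\|X-B\|_T^2\geq\|X-X_\infty\|_T^2+2\langle\Theta,X_\infty-B\rangle\geq\|X-X_\infty\|_T^2$. Thus $\|X-X_\infty\|_W^2\leq d$. By \eqref{eq:converge}, some $l\geq1$ depending only on $q$ satisfies $\|X-X_l\|_W^2\leq(1+\eta)d$. Also $\|X_l\|_2\leq1+\eta$.

\emph{Step 3: evaluate the iterate.}
Define $h_1=(\Lambda-1)(2X_l^\top TX-X_l^\top TX_l)$. Then $u\tr h_1(Y)=\|X\|_W^2-\|X_l-X\|_W^2$. This lies between $j_1(X)-\eta d$ and $j_{1+\eta}(X)$. Now use \eqref{eq:trunc} and \eqref{eq:d}.
\end{proof}

The errors in this proposition sum to a small multiple of the risk, however many windows there are. This is what allows $q$ to be independent of the tolerance $\varepsilon$.

\section{Independent Evaluation and Construction of the Certificate}\label{sec:estimation}
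We first work at one norm limit $\kappa>0$, with a pilot sample and a second sample of $N\geq\log C$ pairs each. In Sections~\ref{sec:pilot}--\ref{sec:fixed}, $\wh S$ is the pilot average of $ww^\top$, and $\wh S_u,\wh\Sigma_u,\wh B_u,\wh E_u,\wh G_\rho$ are computed from $\wh S$. Set
\begin{equation}\label{eq:theta}
\theta:=\frac{8(1+\kappa^2)\log C}{\eta^2N}.
\end{equation}

\subsection{Large scales from the pilot sample}\label{sec:pilot}
We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} in the following form. If $X_i$ are independent centered symmetric $d\times d$ matrices with $\|X_i\|_2\leq b$ and $\|\sum_i\E X_i^2\|_2\leq\sigma^2$, then
\[
\Pr\Bigl(\Bigl\|\sum_iX_i\Bigr\|_2\geq t\Bigr)\leq2d\exp\Bigl(-\frac{t^2/2}{\sigma^2+bt/3}\Bigr).
\]
Apply it to the centered outer products of $S_\theta^{-1/2}w$, with $d=2C$, $b=(1+\kappa^2)/\theta$, $\sigma^2=Nb$, and $t=N\eta$. The exponent is at most $-3\log C$. Hence the event
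\begin{equation}\label{eq:event}
\mathcal A:\qquad(1-\eta)S_u\preceq\wh S_u\preceq(1+\eta)S_u\quad\text{for all }u\geq\theta
\end{equation}
has probability at least $1-4C^{-2}$.

\begin{lemma}[Stability at large scales]\label{lem:top}
On $\mathcal A$, for every $u\geq\theta$,
\begin{gather}
\bigl|u\tr g(\wh E_u/u)-u\tr g(E_u/u)\bigr|\leq10\eta F_2,\label{eq:top1}\\
(1-O(\eta))G_{1+14\eta}(u,\infty)-O(\eta)F_2\leq\wh G_{1+7\eta}(u,\infty)\leq(1+O(\eta))G_1(u,\infty)+O(\eta)F_2.\label{eq:top2}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:square}, $E_u$ is the minimum of $Z_B^\top S_uZ_B$ in the semidefinite order. So $(1-\eta)E_u\preceq\wh E_u\preceq(1+\eta)E_u$, and the $j$th eigenvalues differ by at most $\eta e_j(u)$. The function $g$ is $5$-Lipschitz and vanishes on $[0,20]$. Only indices with $e_j(u)>10u$ contribute to the difference, and \eqref{eq:large} gives \eqref{eq:top1}.

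Since $(I\ \ 0)S_uZ_{B_u}=0$, we have $\wh\Sigma_u(\wh B_u-B_u)=(I\ \ 0)(\wh S_u-S_u)Z_{B_u}$. Together with \eqref{eq:event} and $Z_{B_u}^\top S_uZ_{B_u}=E_u$, this yields
\[
\|\wh\Sigma_u^{1/2}(\wh B_u-B_u)E_u^{-1/2}\|_2\leq\eta/\sqrt{1-\eta}\leq2\eta .
\]
Let $\Pi$ be the spectral projection of $E_u$ for $[0,10u]$. Put $D'=(\wh B_u-B_u)\Pi$ and $D''=(\wh B_u-B_u)(I-\Pi)$. From $\wh\Sigma_u\succeq uI$ and \eqref{eq:large},
\[
\|D'\|_2\leq2\sqrt{10}\,\eta\leq7\eta,\qquad\|D''\|_{\wh\Sigma_u}\leq2\eta\sqrt{2F_2}\leq3\eta\sqrt{F_2}.
\]
Add $D'$ to a minimizer for $G_1(u,\infty)$, and subtract $D'$ from a minimizer for $\wh G_{1+7\eta}(u,\infty)$. Omitting the arguments $(u,\infty)$, the triangle inequality gives
\[
\sqrt{(1-\eta)G_{1+14\eta}}-3\eta\sqrt{F_2}\leq\sqrt{\wh G_{1+7\eta}}\leq\sqrt{(1+\eta)G_1}+3\eta\sqrt{F_2}.
\]
The inequality $(s+\eta t)^2\leq(1+\eta)(s^2+\eta t^2)$ now gives \eqref{eq:top2}.
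\end{proof}

\subsection{Small scales from products of independent batches}
\begin{lemma}[Variance of a trace product]\label{lem:variance}
Let $\xi\in\mathbb R^d$ satisfy $\|\xi\|^2\leq b$ for an integer $b$, and suppose $\tilde S:=\E\xi\xi^\top\preceq I$. Let $\tilde S^{(1)},\ldots,\tilde S^{(l)}$ be averages of $\xi\xi^\top$ over disjoint batches of $b$ independent copies. For fixed $d\times d$ contractions $D_1,\ldots,D_l$, the statistic $\tr(\tilde S^{(1)}D_1\cdots\tilde S^{(l)}D_l)$ has mean $\tr(\tilde SD_1\cdots\tilde SD_l)$ and variance at most $2^ld$.
\end{lemma}
The proof is given in Appendix~\ref{app:variance}.

\begin{proposition}[Estimating the smooth terms]\label{prop:small}
There are constants $K_q$ and $C_q$ such that the following holds for $C\geq C_q$ and
\begin{equation}\label{eq:lambda}
\lambda:=K_q\,\theta/\log^2C .
\end{equation}
For each $u\in[\lambda,\Lambda\theta]$ and $s\in\{0,1\}$ there is a statistic $\wh t_s(u)$ of the two samples such that, conditional on any pilot sample in $\mathcal A$,
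\[
|\E\wh t_s(u)-\tr h_s(Y(u))|\leq C(\lambda/u)^2,\qquad\operatorname{Var}\wh t_s(u)\leq2C^{6/5}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: precondition.}
Let $Q=2\wh S_{\Lambda\theta}$ and $\chi=3\Lambda\theta/u$. On $\mathcal A$ we have $Q/\chi\preceq S_u\preceq Q$. Put $\xi=Q^{-1/2}w$ and $\tilde S=Q^{-1/2}SQ^{-1/2}$. Then $\tilde S\preceq I$, and \eqref{eq:theta} gives $\|\xi\|^2\leq b:=\lceil N/\log C\rceil$.

The spectrum of $\tilde S+uQ^{-1}$ lies in $[1/\chi,1]$. Take $\varphi$ from Lemma~\ref{lem:poly}(b) with accuracy $\zeta'$. Then
\[
uQ^{-1/2}\varphi(\tilde S+uQ^{-1})Q^{-1/2}
\]
lies between $(1-\zeta')uS_u^{-1}$ and $(1+\zeta')uS_u^{-1}$. It is therefore within $\zeta'$ of $uS_u^{-1}$ in spectral norm. It is a polynomial in $\tilde S$ and the known contraction $\sqrt u\,Q^{-1/2}$.

The same construction with the upper left block $Q_1$ of $Q$ approximates $u\Sigma_u^{-1}$. Here $Q_1^{-1/2}\Sigma Q_1^{-1/2}=U^\top\tilde SU$ for the known isometry $U=Q^{1/2}(I\ \ 0)^\top Q_1^{-1/2}$. Extracting a block is also multiplication by contractions. Thus each entry of $Y(u)$ is within $\zeta'$ of a polynomial of size $O(\sqrt\chi\log(2/\zeta'))$ in $\tilde S$ and contractions determined by the pilot sample.

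\emph{Step 2: bound the size of the composition.}
Set $\zeta=(\lambda/u)^2$. Apply Lemma~\ref{lem:poly}(a) to $h_s$ with $\beta=1/16$ and accuracy $\zeta/2$, and let $K\geq1$ be its constant. Substitute the approximations from Step 1 with $\zeta'=\zeta/(2K)$; these have norm at most $2$. The resulting polynomial is within $\zeta$ of $h_s(Y(u))$ in spectral norm, so its trace is within $C\zeta$ of $\tr h_s(Y(u))$. Its size is
\[
O_q\Bigl((u/\lambda)^{1/8}\sqrt{\theta/u}\,\log(2u/\lambda)\Bigr)\leq K_q'\sqrt{\theta/\lambda},
\]
because $t^{1/8}\log(2t)=O(\sqrt t)$ for $t\geq1$. The constant $K_q'$ does not depend on $\lambda$. With $K_q=(20K_q')^2$, the size is at most $k:=\frac1{20}\log C$. Choose $C_q$ so that $k\geq1$ and $\lambda\leq\theta$.

\emph{Step 3: estimate each monomial.}
The second sample contains $\lfloor k\rfloor$ disjoint batches of size $b$, since $kb\leq N/10$. In each monomial, replace the successive occurrences of $\tilde S$ by successive batch averages of $\xi\xi^\top$. Let $\wh t_s(u)$ be the trace of the result. Monomials without $\tilde S$ are known exactly. By cyclicity of the trace, Lemma~\ref{lem:variance} applies to the others with $d=2C$. Hence $\wh t_s(u)$ is conditionally unbiased for the trace of the polynomial. Its conditional standard deviation is at most $e^k\sqrt{2^k\cdot2C}\leq\sqrt2\,C^{3/5}$.
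\end{proof}

\subsection{An estimate at one norm limit}\label{sec:fixed}
\begin{proposition}[Relative estimate of the minimum risk]\label{prop:fixed}
For every $0<\beta\leq\frac14$ there are constants $K_0,C_0$, depending only on $\beta$, with the following property. Let $C\geq C_0$, $N\geq\log C$, and $\kappa>0$. Some statistic $\wh F$ of $2N$ pairs satisfies, under every law and with probability at least $1-C^{-1/2}$,
\[
(1-\beta)\D_{(1+\beta)\kappa}^2-\Delta\leq\wh F\leq(1+\beta)\D_\kappa^2+\Delta,
\qquad\Delta:=\frac{K_0(1+\kappa^2)C}{N\log C}.
\]
\end{proposition}
\begin{proof}
Use $\theta$ and $\lambda$ from \eqref{eq:theta} and \eqref{eq:lambda}. Following \eqref{eq:Psi} and \eqref{eq:Vsplit}, define
\[
\wh F:=\frac1n\sum_{r=0}^{n-1}\Bigl[u_r\wh t_0(u_r)+u_r\tr g(\wh E_{u_r}/u_r)+\wh G_{1+7\eta}(u_r,\infty)-\sum_{u\in\mathcal U_r}u\,\wh t_1(u)\Bigr].
\]
Let $\tilde\Psi^r$ be the bracket with every $\wh t_s(u)$ replaced by $\tr h_s(Y(u))$. Condition on a pilot sample in $\mathcal A$.

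By Proposition~\ref{prop:small}, the bias of $\wh F$ for $n^{-1}\sum_r\tilde\Psi^r$ is at most $2\lambda C$, since the ratios $\lambda/u$ sum to at most $2$ in each bracket. For large $C$, each bracket contains at most $\log C$ scales, all at most $\Lambda\theta$. The standard deviation of $\wh F$ is therefore at most
\[
\sqrt2\,\Lambda\theta C^{3/5}\log C=O_q(C^{-2/5}\log^3C)\,\lambda C .
\]
By Chebyshev's inequality, for $C$ large in terms of $q$, with probability at least $1-C^{-1/2}$ the event $\mathcal A$ holds and
\begin{equation}\label{eq:staterror}
\Bigl|\wh F-\frac1n\sum_r\tilde\Psi^r\Bigr|\leq3\lambda C .
\end{equation}

By \eqref{eq:Psi2}, the window errors in $\Psi_\rho^r$ sum to at most $\Psi_\rho^r$. So \eqref{eq:Vsplit}, Proposition~\ref{prop:smooth}, Lemma~\ref{lem:top}, and $J_{1+\eta}\leq J_{1+14\eta}$ give
\[
(1-O(\eta))\Psi_{1+14\eta}^r-O(\eta)F_2\leq\tilde\Psi^r\leq(1+O(\eta))\Psi_1^r+O(\eta)F_2 .
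\]
Take $q$ large enough that $(1+14\eta)(1+2\eta)\leq1+\beta$. Since $F_2\leq F_{1+\beta}\leq F_1$, Corollary~\ref{cor:population} and \eqref{eq:staterror} yield
\[
(1-O(\eta))F_{1+\beta}-3\lambda C\leq\wh F\leq(1+O(\eta))F_1+O(\Lambda\lambda C).
\]
The constants in $O(\eta)$ are absolute, so a choice of $q$ depending only on $\beta$ makes both relative errors at most $\beta$. Finally, $\Lambda\lambda C=O_q\bigl((1+\kappa^2)C/(N\log C)\bigr)$.
\end{proof}

\subsection{All norm limits at once}\label{sec:simultaneous}
A union bound over all relevant norm limits would cost a factor depending on $M$. We avoid it by using the empirical minimum to locate the short range of limits in which Proposition~\ref{prop:fixed} is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove the theorem with success probability $\frac34$ and without the factors $\log(2/\delta)$. If $M\leq C/\log C$, then $L_\kappa=0$ suffices, because $\D_\kappa\leq1$. Otherwise $M\geq3$, and we use three disjoint samples of size $N=\lfloor M/3\rfloor\geq M/6$.

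\emph{Step 1: a uniform plug-in bound.}
In this step let $w=(\phi,z)$ and $S=\E ww^\top$. Compute $\wh S$ and $\wh\D_\kappa$ from the first sample. Almost surely all observations lie in $\ran S$, and we work on that space. Expand as in \eqref{eq:HS} and use $(\sqrt t-\sqrt s)^2\leq(t-s)^2/s$ to obtain
\[
\E\|\wh S^{1/2}-S^{1/2}\|_F^2\leq\E\|S^{-1/2}(\wh S-S)\|_F^2
\leq\frac{\E[\|w\|^2w^\top S^{-1}w]}{N}\leq\frac{4C}{N}.
\]
The root-mean-square error of $B$ is $\|S^{1/2}Z_B\|_F$, and $\|Z_B\|_2\leq1+\|B\|_2$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:plugin}
|\wh\D_\kappa-\D_\kappa|\leq(1+\kappa)\omega\quad\text{for all }\kappa\geq0,\qquad\omega:=\sqrt{40C/N}.
\end{equation}
On this event, $L_\kappa^0:=(\wh\D_\kappa-(1+\kappa)\omega)_+$ lies between $\D_\kappa-2(1+\kappa)\omega$ and $\D_\kappa$. This proves the claim when $C$ is below any constant depending on $\gamma$. From now on assume that $C$ is large, so that in particular $N\geq\log C$.

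\emph{Step 2: refine on a short grid.}
Put $\beta=\gamma/3$ and $\kappa_j=\beta C^{-1/2}(1+\beta)^j$ for $j\geq0$. Let $j_0$ be the first index with $\wh\D_{\kappa_j}\leq3(1+\kappa_j)\omega/\beta$. Let $j_1$ be the first index with $\kappa_j\geq(1+\kappa_{j_0})\log C$. Both depend only on the first sample, and $j_1-j_0=O_\gamma(\log C)$.

For $j_0\leq j\leq j_1$, apply Proposition~\ref{prop:fixed} at $\kappa_j$ to the other two samples, obtaining $\wh F_j$ and $\Delta_j$. All these conclusions and \eqref{eq:plugin} hold with probability at least $0.9-O_\gamma(C^{-1/2}\log C)\geq\frac34$. Work on that event, and define
\[
\ell_j:=\begin{cases}
L^0_{\kappa_j},&j<j_0,\\
\bigl((\wh F_j-\Delta_j)_+/(1+\beta)\bigr)^{1/2},&j_0\leq j\leq j_1,\\
0,&j>j_1 .
\end{cases}
\]
We claim that for every $j$,
\begin{equation}\label{eq:grid}
\D_{\kappa_j}\geq\ell_j\geq(1-\beta)\D_{\kappa_{j+1}}-O_\gamma\Bigl((1+\kappa_j)\sqrt{\frac{C}{M\log C}}\Bigr).
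\end{equation}
For $j<j_0$, \eqref{eq:plugin} gives $\D_{\kappa_j}\geq2(1+\kappa_j)\omega/\beta$, so $\ell_j\geq(1-\beta)\D_{\kappa_j}$. In the middle range, Proposition~\ref{prop:fixed} gives $\D_{\kappa_j}^2\geq\ell_j^2\geq(1-\beta)^2\D_{\kappa_{j+1}}^2-2\Delta_j$. For $j>j_1$,
\[
\D_{\kappa_{j+1}}\leq\D_{\kappa_{j_0}}\leq\frac{4(1+\kappa_{j_0})\omega}{\beta}\leq\frac{4\kappa_j\omega}{\beta\log C}.
\]
This proves \eqref{eq:grid}.

\emph{Step 3: extend to every limit.}
Given $\kappa\geq0$, let $j$ be the first index with $\kappa_j\geq\kappa$, and set $L_\kappa=\max\{\ell_j,L^0_\kappa\}$. Then $L_\kappa\leq\D_\kappa$ by monotonicity, and \eqref{eq:consistent} follows from Step 1. Also $1+\kappa_j\leq2(1+\kappa)$. If $j\geq1$, then $\kappa_{j+1}\leq(1+\beta)^2\kappa\leq(1+\gamma)\kappa$, so \eqref{eq:grid} gives \eqref{eq:main}. If $j=0$, note that $\D_0\geq C^{-1/2}$ because $z\in\Delta_C$. Hence $\D_{\kappa_1}\geq\D_0-\kappa_1\geq(1-2\beta)\D_0$, and \eqref{eq:grid} again gives \eqref{eq:main}.

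\emph{Step 4: raise the confidence level.}
Let $t$ be the least odd integer at least $8\log(2/\delta)$. If $M<t$, take $L_\kappa=0$. Otherwise run the construction on $t$ disjoint groups of $\lfloor M/t\rfloor$ pairs, and take the median at each $\kappa$. By Hoeffding's inequality, with probability at least $1-e^{-t/8}\geq1-\delta$, a majority of the groups satisfy their bounds for all $\kappa$. The medians then satisfy the same bounds.
\end{proof}

\section{A Deterministic System with Rare Obstructing States}\label{sec:lower}
\subsection{The system and its exact optimum}
We use $m=\lfloor C/2\rfloor$ copies of the system from Section~\ref{sec:example}. For $j\leq m$, let $v_j(t)=\frac{1+t}2\mathrm e^{2j-1}+\frac{1-t}2\mathrm e^{2j}$. The states of copy $j$ evolve by $a_j^\pm\mapsto b_j^\pm\mapsto o_j\mapsto o_j$ and have coordinates
\[
\Phi(a_j^\pm)=v_j(\pm1/\kappa),\qquad\Phi(b_j^\pm)=v_j(\pm1),\qquad\Phi(o_j)=v_j(0).
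\]
Put $\alpha=32\varepsilon^2/m$. For $U\in[0,\infty)^m$, let the measure $\nu_U$ give mass $\alpha/2$ to each $a_j^\pm$, mass $\alpha U_j/(2\kappa^2)$ to each $b_j^\pm$, and mass $1$ to $o_1$. Write $|\nu_U|\geq1$ for its total mass. The state law is $\nu_U/|\nu_U|$. If every reference class must have positive probability, as in \cite{KK}, one can split $o_1$ into $C$ differently labelled copies without affecting the argument.

\begin{lemma}[Exact minimum error]\label{lem:exact}
Under this state law,
\[
\D_\kappa^2=\D_\infty^2=\frac{16\varepsilon^2}{|\nu_U|\,m}\sum_{j=1}^m\frac{U_j}{1+U_j}.
\]
\end{lemma}
\begin{proof}
Let $d_j=(\mathrm e^{2j-1}-\mathrm e^{2j})/\sqrt2$ and $\beta_j=d_j^\top Bd_j$. Averaged over the two signs, the loss of $B$ on a transition from $v_j(\pm t)$ to $v_j(\pm s)$ is
\[
\|v_j(0)-B^\top v_j(0)\|^2+\tfrac12\|sd_j-tB^\top d_j\|^2\geq\tfrac12(s-t\beta_j)^2 .
\]
The risk is therefore at least
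\[
\frac{\alpha}{2|\nu_U|}\sum_j\bigl[(1-\beta_j/\kappa)^2+U_j(\beta_j/\kappa)^2\bigr]\geq\frac{\alpha}{2|\nu_U|}\sum_j\frac{U_j}{1+U_j}.
\]
Equality holds for the symmetric matrix with $Bv_j(0)=v_j(0)$ and $Bd_j=\kappa d_j/(1+U_j)$ that vanishes on any unused coordinate. Its norm is at most $\kappa$.
\end{proof}

\subsection{Indistinguishable laws for the rare masses}
\begin{lemma}[Matching moments]\label{lem:moments}
For every integer $k\geq1$ there are random variables $U^0,U^1$ in $[0,4800k^2]$, with equal moments up to order $k$, such that
\[
\Pr(U^0>0)\leq\tfrac1{160},\qquad U^1\geq1,\qquad\E U^1\leq15 .
\]
\end{lemma}
The proof is given in Appendix~\ref{app:moments}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: separate two priors.}
Let $k=\lceil\log_2(100m)\rceil$. Under prior $i\in\{0,1\}$, let $U_1,\ldots,U_m$ be independent copies of $U^i$. Under prior $0$, Lemma~\ref{lem:exact} gives $\E\D_\kappa^2\leq\varepsilon^2/10$, so $\D_\kappa\leq\varepsilon$ with probability at least $0.9$. Under prior $1$, we have $\E(|\nu_U|-1)\leq512\varepsilon^2\leq0.06$. With probability at least $0.94$ we then have $|\nu_U|\leq2$, and hence $\D_\infty\geq2\varepsilon$.

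\emph{Step 2: pass to Poisson counts.}
Observe a Poisson process of states with intensity $50M\nu_U$. By Chebyshev's inequality it has fewer than $M$ points with probability at most $0.03$; in that case accept. Otherwise order the points at random and apply the test in (a) to the first $M$ points and their successors. Given $U$ and the number of points, these are independent draws from the state law. The rejection probability is at most $0.25+0.1$ under prior $0$ and at least $0.75-0.06-0.03$ under prior $1$. The two laws of the process must therefore be more than $0.3$ apart in total variation.

\emph{Step 3: compare the counts.}
Only the counts on the sets $\{b_j^+,b_j^-\}$ carry information about $U$. They are independent, and the $j$th is Poisson with mean $sU_j$, where $s=50M\alpha/\kappa^2$. Suppose that $M<c\kappa^2C/(\varepsilon^2\log C)$. For a sufficiently small absolute $c$, the largest possible mean $\mu=4800sk^2$ is at most $k/(4e)$. Expand the exponential in the Poisson probabilities and cancel the matching moments. The total variation distance for one count is at most
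\[
\frac12\sum_{i+l>k}\frac{\mu^{i+l}}{i!\,l!}=\frac12\sum_{p>k}\frac{(2\mu)^p}{p!}\leq\sum_{p>k}\Bigl(\frac{2e\mu}{p}\Bigr)^p\leq2^{-k}.
\]
The distance for the whole process is thus at most $m2^{-k}\leq0.01$. This contradicts Step 2 and proves (a).

\emph{Step 4: bound the empirical minimum.}
Take $U_j=1$ for all $j$. Then $|\nu_U|\leq2$, so $\D_\infty\geq2\varepsilon$. Given a sample, choose the symmetric matrix with $Bv_j(0)=v_j(0)$ and $Bd_j=\beta_jd_j$, where $\beta_j=0$ if $b_j^+$ or $b_j^-$ occurs as a current state and $\beta_j=\kappa$ otherwise. Let it vanish on any unused coordinate. Its only nonzero losses equal $\frac12$, and they occur at states $a_j^\pm$ with $\beta_j=0$. A union bound gives
\[
\E\wh\D_\kappa^2\leq\frac12\,m\alpha\cdot\frac{M\alpha}{\kappa^2}=\frac{512\,\varepsilon^4M}{m\kappa^2}.
\]
This is at most $\varepsilon^2/10$ when $M\leq\kappa^2m/(5120\varepsilon^2)$. Markov's inequality proves (b).
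\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{What the rate measures}
In the system of Section~\ref{sec:lower}, the states that decide whether tolerance $\varepsilon$ is attainable have probability of order $\varepsilon^2/(\kappa^2C)$. The empirical minimum reacts to such a state only after it has been observed. Polynomial estimation can infer the combined effect of these states when each has an expected count of order $1/\log C$. Theorem~\ref{thm:main} shows that the same saving is available when the obstructing directions are unknown, are not aligned with the coordinates, and occur at many scales.

\subsection{Limitations}
\textbf{Statistical scope.}
The sharp dependence on $\varepsilon$ is proved with a fixed relative margin in the norm limit. Without that margin, Corollary~\ref{cor:complexity}(b) is sharp in $C$ and $\kappa$, but we have not determined its dependence on $\varepsilon$. We also make no optimality claim for the dependence on $\gamma$ or $\delta$, or for $\kappa<1$. The evaluation pairs must be independent, and the representation must be fixed before they are drawn.

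\textbf{Practical scope.}
The proof gives a very large $K_\gamma$, and the polynomial correction is used only for very large $C$. The class-wise certificates of \cite{KK} are much cheaper to compute and can be larger on particular samples. Taking the maximum of one of them and $L_\kappa$, each at failure probability $\delta/2$, preserves both guarantees.

\section{Conclusion}
For norm-bounded linear forecasts of soft coordinates, a distribution-free certificate can be tight under every evaluation law. With fixed relative margins, the number of transitions needed to exclude a tolerance has order $\kappa^2C/(\varepsilon^2\log C)$. Attaining this order requires a certificate that can exceed the empirical minimum. No procedure can improve on it, even when the dynamics are deterministic and known.

\appendix
\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
We use the Chebyshev polynomials $T_l$. Their recurrence shows that the absolute values of the coefficients of $T_l$ sum to at most $3^l$.

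\emph{Part (a).}
We prove both assertions for all $\beta>0$, together with a dimension-free bound on $\|h(Y)\|_2$, by induction on the formula. Constants may depend on $h$ and $\beta$. The assertions hold for the variables and the identity. They pass to linear combinations, transposes, and products by the triangle inequality and submultiplicativity.

Now let $h=f(X)$, where $X$ is a symmetrized expression satisfying the assertions and $\|X\|_2\leq b-1$. Multiplying $f$ by a cutoff equal to one on $[-b,b]$, we may assume that it has compact support. Write $f(x)=\int\wh f(t)e^{\mathrm itx}\,dt$. For symmetric $X,X'$, we have $\|e^{\mathrm itX}-e^{\mathrm itX'}\|_2\leq|t|\,\|X-X'\|_2$, and so
\begin{equation}\label{eq:oplip}
\|f(X)-f(X')\|_2\leq\|X-X'\|_2\int|t\wh f(t)|\,dt .
\end{equation}
This proves the Lipschitz assertion. Boundedness follows from $\|f(X)\|_2\leq\sup|f|$.

The function $\vartheta\mapsto f(b\cos\vartheta)$ is smooth and periodic, so its Fourier coefficients decay faster than any power. Truncating the corresponding Chebyshev series gives a polynomial $p_0$ of size $O(\zeta^{-\beta/2})$ within $\zeta/2$ of $f$ on $[-b,b]$. By induction and symmetrization, there is a symmetric-valued polynomial $p_1$ of size $O(\zeta^{-\beta/2})$ with $\|X-p_1\|_2\leq c'\zeta$, for any fixed $c'\in(0,1]$. Its spectrum lies in $[-b,b]$. For small $c'$, \eqref{eq:oplip} gives $\|f(X)-f(p_1)\|_2\leq\zeta/2$. Thus $p_0(p_1)$ is within $\zeta$ of $h$ and has size $O(\zeta^{-\beta})$.

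\emph{Part (b).}
Let $l$ be the least odd integer at least $2\sqrt\chi$, and put
\[
s(t)=(-1)^{(l-1)/2}\,\frac{T_l(\sqrt t)}{l\sqrt t}.
\]
This is a polynomial in $t$ with $s(0)=1$ and $|s|\leq\frac12$ on $[1/\chi,1]$. With $p=\lceil\log_2(2/\zeta)\rceil$, the polynomial $\varphi(t)=(1-s(t)^p)/t$ has the required accuracy and has size $O(lp)$.\qed

\section{Proof of Lemma~\ref{lem:variance}}\label{app:variance}
Independence of the batches gives the mean. The statistic is the average of
\[
\mathcal K(\xi_1,\ldots,\xi_l)=\prod_{i=1}^l\xi_i^\top D_i\xi_{i+1},\qquad\xi_{l+1}=\xi_1,
\]
over all choices of one observation from each batch.

Fix a set $\mathcal I$ of $j\geq1$ positions. Conditional expectation given $(\xi_i)_{i\in\mathcal I}$ replaces every other outer product by the contraction $\tilde S$. After relabelling, the result is a cyclic product $\mathcal K_{\mathcal I}=\prod_{i=1}^j\xi_i^\top D_i'\xi_{i+1}$ with contractions $D_i'$. We claim that $\E\mathcal K_{\mathcal I}^2\leq db^j$.

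For $j=1$, use $\E\|\xi\|^4\leq b\tr\tilde S\leq bd$. For $j\geq2$, bound the square of the closing factor by $b^2$. Then integrate out $\xi_j,\ldots,\xi_2$ in turn, using
\[
\E[(\xi_i^\top D_i'\xi_{i+1})^2\mid\xi_i]\leq\|\xi_i\|^2 .
\]
The first $j-2$ integrations contribute at most $b$ each, and the last leaves $\E\|\xi_1\|^2\leq d$. This proves the claim.

Two choices of observations that agree exactly at the positions in $\mathcal I$ have covariance at most $\E\mathcal K_{\mathcal I}^2$. They form a fraction at most $b^{-j}$ of all pairs of choices. Choices that agree nowhere are independent. Summing over the nonempty sets $\mathcal I$ bounds the variance by $2^ld$.\qed

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
Let $K=4800$ and $\mathcal N=\{1,K/2\}\cup\{Kj^2:1\leq j\leq k\}$. Lagrange interpolation gives, for every polynomial $p$ of degree at most $k+1$,
\[
p(0)=\sum_{y\in\mathcal N}\ell_y\,p(y),\qquad\ell_y:=\prod_{y'\in\mathcal N\setminus\{y\}}\frac{y'}{y'-y}.
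\]
Here $\ell_1>0$. For $y\neq1$, the factor from $y'=1$ has absolute value at most $2/y$.

For $y=K/2$, the remaining product is $\prod_{j\leq k}j^2/(j^2-\frac12)\leq2\prod_{j\geq2}j^2/(j^2-1)=4$. For $y=Kj^2$, the factor from $y'=K/2$ has absolute value $1/(2j^2-1)\leq j^{-2}$, and
\[
\prod_{i\leq k,\ i\neq j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\leq2 .
\]
Therefore $\sum_{y\neq1}|\ell_y|\,y\leq8+4\sum_{j\geq1}j^{-2}<15$.

Write $\delta_y$ for the point mass at $y$. The measures $\delta_0+\sum_{\ell_y<0}|\ell_y|\delta_y$ and $\sum_{\ell_y>0}\ell_y\delta_y$ have the same moments up to order $k+1$. In particular, they have the same total mass, which is at least one. Normalize them to obtain the laws of $U^0$ and $U^1$. Then $U^1\geq1$ and $\E U^1=\E U^0\leq15$. Every positive value of $U^0$ is at least $K/2$, so $\Pr(U^0>0)\leq30/K=1/160$.\qed

\end{document}
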